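# An interior-point method for sufficient linear complementarity problems with a two-sided sensitivity in place of the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract** We describe an interior-point method for sufficient horizontal linear complementarity problems that have a known strictly feasible point. Its iteration bound is nearly linear in a new matrix parameter $\omega$ and otherwise depends on the handicap $\kappa$ only through $\log(2+\kappa)$. The parameter $\omega$ counts a large entry of the inverse Newton matrix only if that entry can be large with both signs. It is at most $\sqrt{1+2\kappa^*}$, where $\kappa^*\le\kappa$ is the handicap after optimal diagonal rescaling, and it can be exponentially smaller. In particular, $\omega=0$ for every sufficient Hessenberg matrix and for a family of $P$-matrices with entries $0,\pm1$ and $\kappa^*=2^{\Omega(n)}$. Neither $\kappa$ nor $\omega$ has to be known. The polynomial factors in the dimension are larger than those of earlier methods.

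**Keywords** Linear complementarity · Interior-point · Handicap · Sign pattern

## 1 Introduction

This paper concerns the way in which the cost of interior-point methods for sufficient linear complementarity problems (LCPs) depends on the handicap $\kappa$. The $P_*(\kappa)$ matrices were introduced by Kojima et al. [8], who proved an $O((1+\kappa)\sqrt nL)$ iteration bound. Väliaho [13] showed that their union is the class of sufficient matrices. Miao [11] obtained the same bound for a predictor-corrector method that uses the value of $\kappa$. Gurtuna, Petra, Potra, Shevchenko and Vancea [6, Theorem 4 and Corollary 1] attained it, with better constants, by a corrector-predictor method that does not.

These bounds are not polynomial, since $\kappa$ can be exponential in the size of the matrix [3]. Two recent papers reduce the dependence. E.-Nagy and Végh [4] replace $\kappa$ by the optimized handicap $\kappa^*$, the infimum of the handicap over positive diagonal rescalings. Ma, Végh and Vladu [9] show that
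$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)$$
Newton steps reduce the complementarity gap by a constant factor. They also note that, combined with [4], this gives a running time of $\sqrt{1+\kappa^*}$ times a polynomial. This is the best published dependence known to us. By [9, Theorem 1.1], $\sqrt{1+\kappa}$ is, up to a constant, the largest norm of a scaled inverse Newton matrix. All of these bounds therefore grow with the magnitude of the entries of that matrix.

We show that a large entry costs only a logarithm, as long as it cannot also be large with the opposite sign. This leads to a parameter $\omega$, which we call the *two-sided sensitivity*. Let $(x^0,s^0)$ be strictly feasible, and let $\chi$ be the ratio of the largest to the smallest product $x_i^0s_i^0$. We prove that the gap can be reduced to $\varepsilon$ by solving $O(T\log^2T)$ Newton systems, where
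$$T=n^2(\omega+\Lambda)(L_\varepsilon+n\Lambda),\qquad \Lambda=n\log_2(2+\kappa)+\log_2\chi,\qquad L_\varepsilon=\log_2\frac{x^{0T}s^0}{\varepsilon}.\tag{1}$$
As a consequence, a rational sufficient LCP of bit length $L$ can be solved exactly, or shown to be infeasible, in $(1+\omega)\,\mathrm{poly}(L)$ arithmetic operations.

We always have $\omega\le\sqrt{1+2\kappa^*}$, so this contains the bound of [4, 9] up to polynomial factors. The gain can be exponential. The Csizmadia matrix, the standard example with exponential handicap, has $\kappa^*=0$ [4]. We show that changing one of its entries from 0 to 1 makes $\kappa^*$ exponential, while $\omega=0$.

We do not improve the worst-case exponent of $\kappa$. When $\omega$ is of the order of $\sqrt{1+\kappa}$, bound (1) is weaker than that of [9]. Alternating between two methods gives the smaller of their bounds, up to a factor of two. We make no claim of superlinear convergence.

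Several ingredients have predecessors. Prescribing a sequence of targets for the products $x_is_i$ is the target-following approach [7]. That monotone movement keeps a path short is the idea behind pivoting methods for $Z$-matrices and for matrices with an $n$-step vector [1, 12]. Scalings obtained from maximum cycle means appear in [2], and in the analysis of [9], where they are built from absolute values of entries. Hessenberg $P$-matrix problems, one of the classes with $\omega=0$, were solved in polynomial time by Gärtner and Sprecher [5] with a method specific to that structure. What is new here is the parameter $\omega$ and a single method that attains (1) on every sufficient problem without being told its structure.

**Conventions** Products, quotients and roots of vectors are taken componentwise. We write $e$ for the vector of ones, $e^j$ for the $j$th unit vector and $\delta_{ij}$ for its $i$th component. A pair of vectors is written $z=(x,s)$, and its vector of products is $p=xs$. Constants in $O(\cdot)$ are absolute. As in [6], arithmetic is exact.

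## 2 The sufficient horizontal linear complementarity problem and its sensitivities

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal problem (HLCP) is
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0 .$$
The standard LCP with matrix $M$ is the case $Q=M$, $R=-I$. Let $\mathcal F^0$ be the set of all $z>0$ with $Qx+Rs=b$. The pair $(Q,R)$ is $P_*(\kappa)$ if
$$Qu+Rv=0\quad\text{implies}\quad u^Tv\ge-4\kappa\sum_{i:\,u_iv_i>0}u_iv_i .\tag{2}$$
It is sufficient if this holds for some $\kappa\ge0$, and the least such $\kappa$ is its handicap. From now on $(Q,R)$ is sufficient with handicap $\kappa$. The optimized handicap $\kappa^*$ is the infimum of the handicaps of $(Q,RC)$ over positive diagonal matrices $C$. For standard problems this agrees with the definition in [4].

By a *Newton system* we mean a linear system
$$su+xv=c,\qquad Qu+Rv=0\tag{3}$$
with $x,s>0$. We use two known facts.

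**Lemma 1** ([6, Lemma 2]) *System (3) has a unique solution, and*
$$\|(s/x)^{1/2}u\|_2^2+\|(x/s)^{1/2}v\|_2^2\le(1+2\kappa)\,\|(xs)^{-1/2}c\|_2^2 .$$

**Lemma 2** *If $z,z'\in\mathcal F^0$, then $x^Ts'+s^Tx'\le(1+4\kappa)(x^Ts+x'^Ts')$.*

*Proof* Put $u=x-x'$ and $v=s-s'$. The left side equals $x^Ts+x'^Ts'-u^Tv$, and $u_iv_i\le x_is_i+x_i's_i'$. Now apply (2). □

For $a>0$ and an index $j$, let $(u,v)$ solve
$$au+a^{-1}v=e^j,\qquad Qu+Rv=0,$$
and put $G_{ij}(a)=a_iu_i$. For a standard problem,
$$G_{ij}(a)=a_ia_j\big[(M+\operatorname{diag}(a)^2)^{-1}\big]_{ij}.\tag{4}$$
Define
$$\omega_{ij}=\max\Big\{0,\ \min\big\{\sup_{a>0}G_{ij}(a),\ \sup_{a>0}(-G_{ij}(a))\big\}\Big\}.$$
Equivalently, $\omega_{ij}$ is the least nonnegative number for which there is a sign $\sigma_{ij}\in\{-1,1\}$ with
$$\sigma_{ij}G_{ij}(a)\ge-\omega_{ij}\qquad\text{for all }a>0 .\tag{5}$$
An entry that never changes sign has $\omega_{ij}=0$, however large it becomes. The *two-sided sensitivity* of $(Q,R)$ is
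$$\omega=\max\ (\omega_{i_1i_2}\omega_{i_2i_3}\cdots\omega_{i_ki_1})^{1/k},$$
where the maximum is over all $k\ge1$ and all sequences of distinct indices $i_1,\dots,i_k$.

**Proposition 1** *For every sufficient pair:*

1. *$|G_{ij}(a)|\le\sqrt{1+2\kappa}$ and $\omega_{jj}=0$.*
2. *$\omega$ is unchanged if $R$ is replaced by $RC$ with $C$ positive diagonal, or if a column of $Q$ is exchanged with the corresponding column of $R$.*
3. *$\omega\le\sqrt{1+2\kappa^*}$, and $\sup_a|G_{ij}(a)|\cdot\sup_a|G_{ji}(a)|\le1+2\kappa^*$.*

*Proof* The bound in part 1 is Lemma 1 with $s=a$ and $x=a^{-1}$. The solution that defines column $j$ of $G$ has $u_iv_i=-G_{ij}^2$ for $i\ne j$ and $u_jv_j=G_{jj}(1-G_{jj})$. By (2) the last product cannot be negative. Hence $0\le G_{jj}\le1$ and $\omega_{jj}=0$.

Let $C=\operatorname{diag}(c)$ and let $G'$ belong to $(Q,RC)$. The null vectors of this pair are the vectors $(u,v/c)$ with $Qu+Rv=0$. Substitution gives
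$$G'_{ij}(a/\sqrt c)=G_{ij}(a)\sqrt{c_j/c_i},$$
and the square roots cancel around a cycle. Exchanging the $i$th columns replaces $a_i$ by $1/a_i$ and $G_{ij}$ by $\delta_{ij}-G_{ij}$, which changes no $\omega_{ij}$. This proves part 2.

Both quantities in part 3 are therefore invariant under rescaling. Apply part 1 to $(Q,RC)$ and take the infimum over $C$. □

The following weights are used only in the analysis.

**Lemma 3** *Let $\theta\ge\max\{1,\omega\}$ and $W=(1+2\kappa)^{n-1}$. There is a vector $w$ with $1\le w_i\le W$ and*
$$\omega_{ij}\le\theta\sqrt{w_i/w_j}\qquad\text{for all }i,j .$$

*Proof* Let $\pi_i$ be the supremum of $\prod_{l=1}^k(\omega_{i_{l-1}i_l}/\theta)$ over all sequences with $i_0=i$ and $k\ge0$. Every cycle contributes a factor at most 1, so sequences without repetition suffice. Thus $1\le\pi_i\le\sqrt W$ by Proposition 1. Prefixing $i$ to a sequence that starts at $j$ shows that $\pi_i\ge(\omega_{ij}/\theta)\pi_j$. Take $w=\pi^2$. □

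## 3 A predictor-corrector method that changes one product at a time

The basic operation is a *move*. It halves or doubles one product $p_j$ and keeps the others almost fixed. It uses a parameter $\theta\ge1$ through the threshold
$$\beta=8\theta .$$

Fix $z\in\mathcal F^0$ and an index $j$. For $d>-e$, let $(u,v)$ solve the Newton system
$$su+x(e+d)v=p_je^j,\qquad Qu+Rv=0,\tag{6}$$
and write $\xi(d)=u/x$ and $\eta(d)=v/s$. Then
$$\xi(d)+(e+d)\eta(d)=e^j.\tag{7}$$
Dividing the first equation of (6) by $\sqrt{p(e+d)}$ gives
$$\xi_i(d)=G_{ij}(a)\sqrt{\frac{p_j(1+d_i)}{p_i(1+d_j)}},\qquad a=\sqrt{\frac{s}{x(e+d)}} .\tag{8}$$

A *step* aims to multiply $p_j$ by $1+h$, where
$$|h|\le\frac1{64\nu},\qquad \nu=\|\xi(0)\|_1+n\beta .\tag{9}$$
Starting from $d^0=0$, it computes
$$d^{l+1}=h\,\xi(d^l),\qquad l=0,\dots,m,$$
and sets
$$x^+=x\big(e+h\xi(d^m)\big),\qquad s^+=s\big(e+h\eta(d^m)\big).\tag{10}$$
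The solve with $l=0$ is the predictor and the others are correctors.

Two tests are made during a move. An index $i$ *fails*

- test (A) if $\xi_i(0)>\beta$ in one step of the move and $\xi_i(0)<-\beta$ in another;
- test (B) if, for some $l\ge1$ in some step,
$$|\xi_i(d^l)-\xi_i(d^{l-1})|>16\,(|\xi_i(0)|+\beta)\,\|d^l-d^{l-1}\|_1 .$$

As soon as an index fails, the move is abandoned, its starting point is restored, and that index is *reported*. The counter $t$ below counts all steps of the run, including those of abandoned moves.

**Algorithm 1** (Move$(j,\rho)$, with $\rho\in\{1/2,2\}$)

> Set $\gamma\leftarrow\rho$.
> **while** $\gamma\ne1$
> &emsp;Set $t\leftarrow t+1$ and $m\leftarrow\lceil\log_2(t+1)\rceil$.
> &emsp;(*predictor*) Compute $\xi(0)$ and apply test (A).
> &emsp;Let $h$ be the number nearest to $\gamma-1$ that satisfies (9).
> &emsp;(*corrector*) For $l=1,\dots,m$, compute $d^l$, $\xi(d^l)$, $\eta(d^l)$ and apply test (B).
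> &emsp;Set $z\leftarrow z^+$ from (10) and $\gamma\leftarrow\gamma/(1+h)$.

All the numbers $h$ in one move have the same sign, and the partial products of the factors $1+h$ lie between 1 and $\rho$. Hence
$$\sum|h|\le1\tag{11}$$
over the steps of a move.

The outer method halves the products in turn. When a move is abandoned, it tries to double the product of the reported index.

**Algorithm 2**

> Given $z^0\in\mathcal F^0$, $\theta\ge1$ and $\varepsilon>0$, set $z\leftarrow z^0$ and $t\leftarrow0$.
> **while** $x^Ts>\varepsilon$ (*one sweep*)
> &emsp;**for** $j=1,\dots,n$
> &emsp;&emsp;**while** Move$(j,1/2)$ reports an index $i$
> &emsp;&emsp;&emsp;**while** Move$(i,2)$ reports an index $i'$, set $i\leftarrow i'$.

Each of the two inner loops ends when its move is completed. The next lemma shows that all steps are well defined, whatever the value of $\theta\ge1$.

**Lemma 4** *Every vector $d^l$, $l\ge1$, formed in a step from $z\in\mathcal F^0$ satisfies*
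$$\|d^l-d^{l-1}\|_1\le4^{1-l}/64,\qquad\|d^l\|_1\le1/48 .$$
*If the step is completed, then $z^+\in\mathcal F^0$ and, for all $i$,*
$$|\xi_i(d^m)-\xi_i(0)|\le\tfrac13(|\xi_i(0)|+\beta),\tag{12}$$
$$\Big|\log\frac{p_i^+}{p_i(1+h\delta_{ij})}\Big|\le\frac{4^{-m}}{100}.\tag{13}$$

*Proof* By (9), $\|d^1\|_1\le1/64$. If no index fails test (B) at $l$, summation over $i$ gives
$$\|d^{l+1}-d^l\|_1\le16|h|\nu\,\|d^l-d^{l-1}\|_1\le\tfrac14\|d^l-d^{l-1}\|_1 .$$
The increments therefore sum to at most $1/48$. Summing the inequalities of test (B) over $l$ yields (12).

We have $h\xi(d^m)=d^{m+1}$. By (7),
$$|h\eta_i(d^m)|\le\frac{1/64+1/48}{1-1/48}<\frac1{25}.$$
So $z^+>0$, and $z^+$ is feasible by (6). Using (7) once more,
$$p^+/p=e+he^j+(d^{m+1}-d^m)\,h\eta(d^m).$$
Each component of the last term has absolute value at most $4^{-m}/1600$, which implies (13). □

Define the *nominal products* $\hat p$ by starting from $p^0=x^0s^0$ and multiplying $\hat p_j$ by $1+h$ in each completed step. They are restored together with $z$ when a move is abandoned. Thus a completed Move$(j,\rho)$ multiplies $\hat p_j$ by exactly $\rho$. Since $4^{-m}\le(t+1)^{-2}$, (13) shows that at all times
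$$|\log(p_i/\hat p_i)|\le0.01,\qquad i=1,\dots,n.\tag{14}$$

## 4 Complexity

### 4.1 Technical results

The first lemma shows that a one-sided bound on $\xi_i$ controls its variation in terms of its present value. No bound on its largest possible value is needed.

**Lemma 5** *Suppose that, for some $\sigma\in\{-1,1\}$, we have $\sigma\xi_i(d)\ge-\beta$ whenever $\|d\|_\infty\le1/2$. Then*
$$|\xi_i(d)-\xi_i(d')|\le16\,(|\xi_i(0)|+\beta)\,\|d-d'\|_1$$
*whenever $\|d\|_1,\|d'\|_1\le1/16$.*

*Proof* Put $f=\sigma\xi_i+\beta$. Fix all components of $d$ except $d_k$ at values in $[-1/2,1/2]$. The variable $d_k$ occurs in one entry of the matrix of (6), and this matrix is nonsingular by Lemma 1. By Cramer's rule $f=\varphi/\psi$, where $\varphi$ and $\psi$ are affine in $d_k$ and $\psi>0$ on $[-1/2,1/2]$. By hypothesis $\varphi\ge0$ on this interval.

An affine function $\varphi$ that is nonnegative on $[-1/2,1/2]$ satisfies $|\varphi'|\le4\varphi$ on $[-1/4,1/4]$. The same holds for $\psi$. Hence
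$$|\partial f/\partial d_k|\le8f\qquad\text{when }\|d\|_\infty\le1/4 .$$
Integration along a segment from 0 gives $f(d)\le\exp(8\|d\|_1)f(0)\le2f(0)$ on the ball $\|d\|_1\le1/16$. On this convex set every partial derivative of $f$ is therefore bounded in absolute value by $16f(0)\le16(|\xi_i(0)|+\beta)$. □

**Lemma 6** *If a move on index $j$ starts with nominal products $\hat p$ and reports $i$, then*
$$\omega_{ij}\sqrt{\hat p_j/\hat p_i}>2\theta .$$

*Proof* Suppose not. By (14), in every step of the move and for $\|d\|_\infty\le1/2$,
$$\frac{p_j(1+d_i)}{p_i(1+d_j)}\le6\exp(0.02)\,\frac{\hat p_j}{\hat p_i}\le16\,\frac{\hat p_j}{\hat p_i}.$$
From (5) and (8) we obtain
$$\sigma_{ij}\xi_i(d)\ge-4\omega_{ij}\sqrt{\hat p_j/\hat p_i}\ge-\beta .$$
The sign $\sigma_{ij}$ is the same in all steps, so $i$ cannot fail test (A). By Lemmas 4 and 5 it cannot fail test (B). □

**Lemma 7** *Let a move start with nominal products $\hat p$, and put*
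$$\lambda=\log\Big(12n(1+4\kappa)\frac{\max_i\hat p_i}{\min_i\hat p_i}\Big).$$
*The move is completed or abandoned after $O(n(\theta+\lambda))$ steps.*

*Proof* Suppose that $N$ steps have been completed, leading from $z$ to $z'$. By (14), $x^Ts+x'^Ts'\le4n\max_i\hat p_i$, and all products at $z$ and $z'$ are at least $\min_i\hat p_i/3$. Since $x_i'/x_i=x_i's_i/p_i$ and $x_i/x_i'=x_is_i'/p_i'$, Lemma 2 gives
$$|\log(x_i'/x_i)|\le\lambda .\tag{15}$$

Fix $i$. A step changes $\log x_i$ by $\Delta=\log(1+h\xi_i(d^m))$. Because $|h\xi_i(d^m)|\le1/48$,
$$\tfrac12|h\xi_i(d^m)|\le|\Delta|\le2|h\xi_i(d^m)| .$$
Call the step *slow* if $|\xi_i(0)|\le\beta$ and *fast* otherwise.

In a slow step $|\xi_i(d^m)|\le2\beta$ by (12). Hence (11) gives $\sum_{\rm slow}|\Delta|\le4\beta$ and $\sum_{\rm slow}|h\xi_i(0)|\le\beta$.

In a fast step, (12) shows that $\xi_i(d^m)$ has the sign of $\xi_i(0)$ and at least a third of its absolute value. Since $i$ has not failed test (A), all fast steps change $\log x_i$ in the same direction. With (15) it follows that
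$$\sum_{\rm fast}|h\xi_i(0)|\le6\Big|\sum_{\rm fast}\Delta\Big|\le6(\lambda+4\beta).$$

All of the $N$ steps, except possibly the last, have $|h|\nu=1/64$. Summing over $i$ and using (11), we get
$$\frac{N-1}{64}\le\sum|h|\nu\le n\beta+n\big(\beta+6(\lambda+4\beta)\big).\qquad\square$$

### 4.2 Global convergence and iteration bounds

Let $\chi$, $\Lambda$ and $L_\varepsilon$ be as in (1).

**Theorem 1** *Let the HLCP be sufficient, $z^0\in\mathcal F^0$, $0<\varepsilon<x^{0T}s^0$ and $\theta\ge\max\{1,\omega\}$. Algorithm 2 stops at a point of $\mathcal F^0$ with $x^Ts\le\varepsilon$ after solving $O(T_\theta\log T_\theta)$ Newton systems, where*
$$T_\theta=n^2(\theta+\Lambda)(L_\varepsilon+n\Lambda).$$

*Proof* Take $w$ from Lemma 3 and consider the ratios $r=\hat p/w$ between moves. If a move on $j$ reports $i$, Lemmas 3 and 6 give $\theta\sqrt{r_j/r_i}>2\theta$, that is,
$$r_i<r_j/4 .\tag{16}$$
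Abandoned moves leave $r$ unchanged. The indices met in the innermost loop of Algorithm 2 therefore have strictly decreasing ratios. Thus each abandoned halving leads to a completed doubling after fewer than $n$ abandoned moves.

Let $\overline r$ and $\underline r$ be the largest and smallest initial ratios, so that $\overline r/\underline r\le\chi W$. Number the sweeps $k=0,1,\dots$. We claim that during sweep $k$
$$2^{-k-1}\underline r\le r_i\le2^{-k}\overline r,\qquad i=1,\dots,n,\tag{17}$$
and that $r_i\le2^{-k-1}\overline r$ at its end.

The lower bound holds because each index is halved only once per sweep. Assume the upper bound at the start of the sweep. A completed halving leaves its index with ratio at most $2^{-k-1}\overline r$. By (16), so does a completed doubling. Every index is halved during the sweep, so the claim follows by induction.

Suppose that at some time in sweep $k$ a total of $D$ doublings have been completed since the start of the run. At most $n(k+1)$ halvings have been completed, so
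$$2^{D-n(k+1)}\underline r^{\,n}\le\prod_ir_i\le2^{-nk}\overline r^{\,n}.$$
Hence $D\le n\log_2(2\chi W)=O(n\Lambda)$, and the whole run contains $O(n^2\Lambda)$ abandoned moves.

By (17), every move starts with $\max_i\hat p_i/\min_i\hat p_i\le2\chi W^2$. Lemma 7 then bounds its number of steps by $O(n(\theta+\Lambda))$. In particular every sweep is finite.

Since $\overline r\le x^{0T}s^0$, (14) and the claim show that after $k$ complete sweeps
$$x^Ts\le2nW2^{-k}\,x^{0T}s^0 .$$
Thus $O(L_\varepsilon+\Lambda)$ sweeps suffice. Altogether there are $O(nL_\varepsilon+n^2\Lambda)$ moves and $O(T_\theta)$ steps. Step $t$ solves at most $1+\lceil\log_2(t+1)\rceil$ Newton systems. □

Algorithm 2 does not use $\kappa$. The parameter $\theta$ can be removed as well.

**Corollary 1** *For a sufficient HLCP with a given $z^0\in\mathcal F^0$ and $0<\varepsilon<x^{0T}s^0$, a point of $\mathcal F^0$ with $x^Ts\le\varepsilon$ can be found by solving $O(T\log^2T)$ Newton systems, with $T$ as in (1). No knowledge of $\kappa$ or $\omega$ is required.*

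*Proof* For $B=2,4,8,\dots$ and each $\theta\in\{1,2,4,\dots,B\}$, run Algorithm 2 from $z^0$ for at most $B$ Newton systems. Stop when a run terminates. By Lemma 4 its output is valid for any $\theta$.

Let $\theta$ be the least power of two with $\theta\ge\max\{1,\omega\}$. Then $\theta\le T_\theta=O(T)$, so Theorem 1 guarantees termination for some $B=O(T\log T)$. The work up to that value is $O(B\log B)$. □

For rational data no starting point is needed.

**Corollary 2** *Let $M$ be sufficient and let $(M,b)$ be rational with bit length $L\ge n$. In $(1+\omega)\,\mathrm{poly}(L)$ arithmetic operations one can solve the standard LCP exactly or show that it is infeasible.*

*Proof* By linear programming, either prove infeasibility or find $\tilde z\ge0$ with $M\tilde x-\tilde s=b$ and entries at most $2^{O(L)}$. Let $\delta=2^{-cL}$ for a sufficiently large integer constant $c$. The point $z^0=\tilde z+\delta(e,e)$ is strictly feasible for the right-hand side $b+\delta(Me-e)$, and $\chi\le2^{O(L)}$. By [4, Theorem 1.2], a rational sufficient matrix of bit length at most $L$ has $\kappa\le2^{O(L)}$.

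Apply Corollary 1 to the perturbed problem with $\varepsilon=\delta^2/2$. Then $\Lambda$, $L_\varepsilon$ and $\log T$ are polynomial in $L$. In the resulting point, each pair $(x_i,s_i)$ has a member at most $\delta$. Let $J$ index one such member of each pair, and consider the linear program
$$\min\Big\{\|Mx-s-b\|_1+\sum_{k\in J}z_k:\ z\ge0\Big\}.$$
Its value is at most $\delta(\|Me-e\|_1+n)$. By Cramer's rule, a positive optimal value would be at least $2^{-O(L)}$, independently of $c$. For $c$ large enough the value is therefore zero, and any optimal point solves the LCP. □

## 5 Matrices with vanishing two-sided sensitivity

We now consider standard problems. Associate with $M$ the digraph that has an arc $k\to l$ whenever $k\ne l$ and $M_{kl}\ne0$. Give this arc the sign of $-M_{kl}$. The sign of a path is the product of the signs of its arcs.

**Proposition 2** *Let $M$ be sufficient. Suppose that, for some ordering of the indices and each pair $i<j$, all simple paths from $i$ to $j$ have the same sign. Then $\omega=0$. This applies in each of the following cases:*

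1. *$M$ is a Hessenberg matrix;*
2. *$M$ is a $Z$-matrix;*
3. *$M_{kl}\le0$ for $k>l$, $M_{1l}\ge0$ for $l>1$, and $M_{kl}=0$ for $1<k<l$.*

*Proof* Sufficient matrices have nonnegative principal minors [8], so those of $B=M+\operatorname{diag}(a)^2$ are positive. For $i\ne j$, the path expansion of a cofactor [10] reads
$$(B^{-1})_{ij}\det B=\sum_{\mathcal P}\det B[\overline{\mathcal P}]\prod_{(k\to l)\in\mathcal P}(-M_{kl}).$$
Here $\mathcal P$ runs over the simple paths from $i$ to $j$, $B[\overline{\mathcal P}]$ is the principal submatrix on the indices not on $\mathcal P$, and the empty determinant is 1. By (4), $G_{ij}$ does not change sign when $i<j$, so $\omega_{ij}=0$. Every cycle contains a pair $(i,j)$ with $i\le j$, and hence $\omega=0$.

In case 1 we may assume, after reversing the order if necessary, that $M_{kl}=0$ for $l>k+1$. A path can then ascend only one index at a time, so the only possible simple path from $i$ to $j>i$ is $i,i+1,\dots,j$. In case 2 all arcs are positive. In case 3, a simple path from $i$ to $j>i$ uses exactly one arc leaving index 1. That arc is negative and all its other arcs are positive. □

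By Proposition 1, the conclusion also holds for all principal pivotal transforms of these matrices, and the algorithm need not know the pivot. By (4), the two-sided sensitivity of a block triangular matrix is the largest of those of its diagonal blocks. Thus $\omega\le1$ for a sufficient block triangular matrix in which each diagonal block either has $\kappa^*=0$ or satisfies Proposition 2.

Finally, we separate $\omega$ from $\kappa^*$.

**Proposition 3** *For $n\ge4$, let $M$ have entries $1$ on the diagonal, $-1$ below it, $M_{1n}=1$, and $0$ elsewhere. Then $M$ is a $P$-matrix, and*
$$\omega=0,\qquad 1+2\kappa^*\ge2^{n-8}.$$

*Proof* Write $M=I-N+e^1(e^n)^T$, with $N\ge0$ strictly lower triangular. A principal minor on an index set $S$ equals 1 unless $S$ contains both 1 and $n$. In that case it equals $1+[(I-N_{SS})^{-1}]_{n1}\ge1$. So $M$ is a $P$-matrix, hence sufficient, and $\omega=0$ by case 3 of Proposition 2.

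Fix $a_2=a_n=1$. Letting $a_k\to\infty$ in (4) deletes index $k$. First let $a_1\to\infty$ and $a_3,\dots,a_{n-1}\to0$. The remaining matrix is triangular with determinant 4, and there are $2^{n-3}$ descending paths from $n$ to 2. Hence $G_{n2}(a)\to2^{n-5}$.

Next let $a_1\to0$ and $a_3,\dots,a_{n-1}\to\infty$. The remaining matrix, on the indices $1,2,n$, is
$$\begin{pmatrix}1&0&1\\-1&2&0\\-1&-1&2\end{pmatrix},$$
and $G_{2n}(a)\to-1/7$. Part 3 of Proposition 1 now gives $1+2\kappa^*\ge2^{n-5}/7\ge2^{n-8}$. □

For this family the bounds of [4, 6, 9] are all exponential in $n$. The bound of Corollary 1 is polynomial in $n$, $\log\chi$ and $L_\varepsilon$, for every right-hand side and every strictly feasible starting point.
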